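\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Shortening Breaks the Square-Root Barrier of Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polar code of length $N$ and fixed rate below capacity has error probability $2^{-N^{1/2+o(1)}}$, even under maximum-likelihood decoding. The standard shortening and puncturing schemes are known to retain the exponent $1/2$. We show that on binary-input memoryless symmetric channels, shortening can raise it to any $\beta\in(1/2,1)$, with no change to the transform, the frozen set, or the asymptotic rate. The least number of bits that must be shortened is $N^{s(\beta)+o(1)}$, where $s(\beta)=1-\beta+\beta h(1/(2\beta))<1$ and $h$ is the binary entropy function. For every $\epsilon>0$, an explicit channel-independent pattern comes within a factor $N^\epsilon$ of this number and admits a quasi-linear time decoder. Shortening a small constant fraction of the bits at random gives maximum-likelihood error probability $2^{-N2^{-\Theta(\sqrt{\log N})}}$. Up to the constant in the $\Theta$, no pattern that keeps the dimension linear in $N$ does better. Plain successive cancellation cannot realize these gains: at any fixed positive rate, its exponent is at most $1/2$ for every pattern.
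\end{abstract}

\section{Introduction}
Polar codes \cite{Arikan} of length $N=2^n$ achieve capacity with error probability roughly $2^{-\sqrt N}$ \cite{ArikanTelatar,HMTU}. No decoder improves on the exponent $1/2$, since at a fixed rate their minimum distance is at most $N^{1/2+o(1)}$ \cite{HKU}. Other codelengths are usually reached by shortening or puncturing, and many patterns have been proposed for this purpose \cite{NCL,WangLiu,BGL,CSD}. Shuval and Tal \cite{ShuvalTal} proved that the patterns of \cite{NCL} and \cite{WangLiu} retain the exponent $1/2$ at all large lengths. In this paper, we ask for the best exponent that \emph{any} pattern can give. It turns out that every exponent below $1$ is attainable, and we determine how many bits must be removed to attain it.

Throughout, $W$ is a binary-input memoryless symmetric (BMS) channel with finite output alphabet $\cY$ and capacity $0<I(W)<1$. We fix $0<R<I(W)$. We denote by $\cC_N$ the seminal polar code for $W$, whose information set consists of the $\lceil RN\rceil$ indices with the smallest Bhattacharyya parameters. Logarithms are to base $2$, $h$ is the binary entropy function, and
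\[
s(\beta)=1-\beta+\beta\, h\!\left(\frac1{2\beta}\right),\qquad \frac12\le\beta\le1 .
\]
The function $s$ increases continuously from $s(1/2)=1/2$ to $s(1)=1$. We first state our main result asymptotically. Its finite-length form is Theorem~\ref{thm:general}.

\begin{theorem}\label{thm:main}
Fix $1/2<\beta<1$ and $\epsilon>0$. The following hold for all large enough $N=2^n$.
\begin{enumerate}
\item There is an explicit set $\cS$ of at most $N^{s(\beta)+\epsilon}$ positions, depending only on $N$, $\beta$, and $\epsilon$, such that $\cC_N$ shortened on $\cS$ has minimum distance at least $N^\beta$ and a decoder with error probability at most $2^{-N^\beta}$. The decoder takes $N(\log N)^{O(1)}$ operations in the worst case and $O(N\log N)$ on average.
\item If at most $N^{s(\beta)-\epsilon}$ positions of $\cC_N$ are shortened or punctured, in any combination, then the minimum distance is less than $N^\beta$ and every decoder has error probability greater than $2^{-N^\beta}$.
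\end{enumerate}
\end{theorem}

Since $s(\beta)<1$, a vanishing fraction of the positions suffices, and the rate still tends to $R$. By combining our pattern with that of \cite{WangLiu}, we obtain every exponent $\beta<1$ at all large codelengths (Corollary~\ref{cor:all}). The same set $\cS$ also lets a constant-rate Reed--Muller code correct $N^\beta$ adversarial errors in quasi-linear time (Corollary~\ref{cor:RM}).

Two more theorems describe the limits of this effect. The first concerns the removal of a constant fraction of the positions. In this regime, a typical shortening pattern has exponent $1$ under maximum-likelihood (ML) decoding, but no pattern that keeps the dimension linear gives linear distance.

\begin{theorem}\label{thm:random}
Fix $0<\sigma<R$, and shorten each position of $\cC_N$ independently with probability $\sigma$. With probability tending to $1$, the minimum distance $d$ and the ML error probability $P_{\mathrm{ML}}$ of the resulting code satisfy
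\[
d=N2^{-\Theta(\sqrt n)},\qquad \log(1/P_{\mathrm{ML}})=N2^{-\Theta(\sqrt n)} .
\]
Conversely, fix $\rho>0$. For every code of dimension at least $\rho N$ obtained from $\cC_N$ by shortening and puncturing, both $d$ and $\log(1/P_{\mathrm{ML}})$ are $O(N2^{-\rho\sqrt n})$.
\end{theorem}

The second shows that successive-cancellation (SC) decoding must be modified to obtain any of these gains. Thus, for plain SC decoding, the exponent proved in \cite{ShuvalTal} is the best possible over all patterns. Here $Z(W)$ is the Bhattacharyya parameter.

\begin{theorem}\label{thm:SC}
Shorten and puncture a polar transform of any length in any way, leaving $M\ge2$ transmitted positions. For any static or dynamic linear freezing rule with at least $RM$ information bits, the error probability of SC decoding is at least
\[
\tfrac14\, Z(W)^{2\sqrt M\,(2/R)^{\sqrt{\log M}}}=2^{-M^{1/2+o(1)}} .
\]
\end{theorem}

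Exponents close to $1$ have previously been obtained by replacing Ar{\i}kan's kernel with large kernels \cite{KSU,WangDuursma}, or by adding outer codes \cite{BJE,MELK}. Here the code is the seminal one, and the only constraints we add set individual code bits to zero. The key observation is that a few such constraints \emph{imply} all the parity checks of an expander code, on each of a suitable set of constituent codes.

Our tools come from several sources. We sum Reed--Muller codewords over cosets of a subspace, as in \cite{KLP,ASW,YeAbbe}. The subspaces come from the expanders of Guruswami, Umans, and Vadhan \cite{GUV}, whose linearity in characteristic two was noted by Cheraghchi \cite{Cheraghchi}. Our decoder stops the SC recursion at internal nodes, as in \cite{SSC,MELK}, and there applies the bit-flipping algorithm of Sipser and Spielman \cite{SipserSpielman}. Theorem~\ref{thm:random} also uses ideas from \cite{Kudekar,Samorodnitsky,HSS,AhlswedeDueck}.

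Unlike \cite{ShuvalTal}, we treat only symmetric channels, and our encoder is subquadratic rather than quasi-linear (Remark~\ref{rmk:encoding}). We make no claim about practical lengths. As usual, decoding time counts operations on log-likelihood ratios (LLRs) at unit cost, and excludes the offline evaluation of Bhattacharyya parameters.

\section{Polar Codes with Arbitrary Patterns}
This section fixes notation and collects the standard facts that we need.

\subsection{The Polar Transform}
We view a word of length $2^m$ as a function $c:\{0,1\}^m\to\F_2$. For binary strings, $a\le b$ is meant coordinatewise, and $|b|$ is the Hamming weight. Following \cite{ShuvalTal}, define two words of half the length,
\[
c^{[0]}(z)=c(0,z)+c(1,z),\qquad c^{[1]}(z)=c(1,z).
\]
Applying these operations in the order given by $b\in\{0,1\}^j$ yields
\begin{equation}\label{eq:node}
c^{[b]}(z)=\sum_{a\ge b}c(a,z),\qquad z\in\{0,1\}^{m-j}.
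\end{equation}
We call $b$ a \emph{node} of depth $j$. For $j=m$, the bits $u(b)=c^{[b]}$ form the polar transform of $c$. The transform is its own inverse, so $c=\sum_b u(b)g_b$, where the \emph{row} $g_b$ is the indicator of $\{x:x\le b\}$. We will use three consequences of \eqref{eq:node}:
\begin{itemize}
\item The transform of $c^{[b]}$ is $u(b,\cdot)$.
\item The weight of $c^{[b]}$ is at most that of $c$.
\item The word $c$ vanishes on $\{0,1\}^j\times\cT$ if and only if all the words $c^{[b]}$ of depth $j$ vanish on $\cT$.
\end{itemize}

For an information set $\cA$, let $\cC(\cA)$ be the span of the rows $g_b$ with $b\in\cA$. We call $\cA$ \emph{increasing} if $b\in\cA$ and $b'\ge b$ imply $b'\in\cA$. The set $\{b\in\{0,1\}^m:|b|\ge w\}$ gives the Reed--Muller code of minimum distance $2^w$, which we denote by $\cR_m(w)$. It is the zero code if $w>m$. Its rate
\[
\tau(m,w)=2^{-m}\sum_{i\ge w}\binom mi
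\]
is nondecreasing in $m$.

\subsection{The Synthetic Channels}
Let each position be sent through its own BMS channel, independently. The operations $[0]$ and $[1]$ combine two channels $A$ and $B$ into the BMS channels $A\boxast B$ and $A\circledast B$, respectively. These satisfy \cite{Arikan,Korada}
\begin{equation}\label{eq:Z}
Z(A\circledast B)=Z(A)Z(B),\qquad \max\{Z(A),Z(B)\}\le Z(A\boxast B)\le Z(A)+Z(B).
\end{equation}
Upgrading $A$ or $B$ upgrades both results, and upgrading does not increase $Z$; see \cite{Korada} and \cite[Section III]{ShuvalTal}.

When all the channels equal $W$, we denote the channel at node $b$ by $W^{[b]}$. Write $L(A)=-\log Z(A)$. By \eqref{eq:Z},
\begin{equation}\label{eq:L}
L(W^{[b,b']})\le 2^{|b'|}L(W^{[b]}).
\end{equation}
If $b\le b'$, then $W^{[b']}$ is an upgrade of $W^{[b]}$. We break ties in favor of heavier indices, so the information set $\cA_N$ of $\cC_N$ is increasing.

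By \cite{HMTU}, for fixed real $t$, the fraction of $b\in\{0,1\}^n$ with $L(W^{[b]})\ge2^{(n+t\sqrt n)/2}$ tends to $I(W)Q(t)$, where $Q$ is the Gaussian tail function. Hence there is a constant $a_0>0$ such that, for large $n$,
\begin{equation}\label{eq:HMTU}
L(W^{[b]})\ge 2^{n/2-a_0\sqrt n}\qquad\text{for all } b\in\cA_N .
\end{equation}

The SC recursion visits the nodes in lexicographic order, and at node $b$ it computes one LLR for each entry of $c^{[b]}$. We call these LLRs \emph{genie-aided} if they are computed from the true values at the earlier nodes. The genie-aided LLR of entry $z$ involves only the outputs at the positions $(\cdot,z)$. By symmetry, its law after multiplication by $(-1)^{c^{[b]}(z)}$ does not depend on $c$. Thus, for every transmitted word, the genie-aided hard decisions at a node err independently. With ties broken by fair coins, an entry whose synthetic channel is $A$ has error probability $P_e(A)$, where
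\begin{equation}\label{eq:Pe}
Z(A)^2/4\le P_e(A)\le Z(A).
\end{equation}

\subsection{Shortening and Puncturing}\label{sec:patterns}
Let $\cS$ and $\cP$ be disjoint sets of positions. To shorten a code on $\cS$ and puncture it on $\cP$, we keep the codewords that vanish on $\cS$ and then delete the positions in $\cS\cup\cP$. The dimension drops by at most $|\cS|+|\cP|$. The decoder assigns a noiseless channel to each position in $\cS$ and a useless channel to each position in $\cP$. These play the roles of the `superb' and `pitiful' distributions of \cite{ShuvalTal}.

\begin{remark}\label{rmk:positive}
Suppose that a word $c$ vanishes on $\cS$ and that $b$ is the first index at which its transform is nonzero. Then the synthetic channel at $b$ has $Z>0$. Indeed, since $Z(W)>0$, the words $c$ and $0$ can produce the same output.
\end{remark}

Finally, a linear code with a nonzero word $c$ of weight $d$ has
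\begin{equation}\label{eq:ML}
P_{\mathrm{ML}}\ge Z(W)^{2d}/4 .
\end{equation}
To see this, reveal the transmitted word up to addition of $c$. What remains is a binary channel with Bhattacharyya parameter $Z(W)^d$, to which we apply \eqref{eq:Pe}.

\section{The `Folding' Operation}
Let $\pi:\F_2^m\to\F_2^{m'}$ be linear. The \emph{fold} of a word $c$ along $\pi$ is the word
\[
(\pi_*c)(v)=\sum_{z:\pi(z)=v}c(z),\qquad v\in\F_2^{m'}.
\]
Its weight is at most that of $c$. Folding a Reed--Muller code reduces the length but preserves the parameter $w$. The folded code may therefore have a tiny rate, in which case few bits determine it.

\subsection{From Shortened Bits to Parity Checks}
\begin{lemma}\label{lem:fold}
If $c\in\cR_m(w)$, then $\pi_*c\in\cR_{m'}(w)$. If also $c$ vanishes on $\{z:|\pi(z)|\ge w\}$, then $\pi_*c=0$. That is, $c$ has even parity on \emph{every} fiber of $\pi$.
\end{lemma}
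\begin{IEEEproof}
By \eqref{eq:node}, $u(b)=\sum_z c(z)\prod_{i:b_i=1}z_i$. Hence $\cR_m(w)$ consists of the words orthogonal to all polynomials of degree less than $w$. If $f$ is such a polynomial, then so is $f\circ\pi$, and
\[
\sum_v(\pi_*c)(v)f(v)=\sum_z c(z)f(\pi(z))=0 .
\]
This proves the first claim. Next, suppose that $\pi_*c\ne0$, and let $b$ be a maximal index at which its transform is nonzero. Then $|b|\ge w$ and $(\pi_*c)(b)=1$. Thus $c(z)=1$ for some $z$ with $\pi(z)=b$, which proves the second claim.
\end{IEEEproof}

We will fold along several maps whose fibers form an expander. We use the following result \cite[Theorem 3.3]{GUV}. Let $G$ be an irreducible polynomial of degree $n$ over $\F_q$, and let $H,r$ be positive integers. For $f\in\F_q[X]$ of degree less than $n$ and for $y\in\F_q$, put
\[
\Gamma_y(f)=\big((f^{H^i}\bmod G)(y)\big)_{i=0}^{r-1}\in\F_q^r .
\]
Then every set $E$ of at most $H^r$ such polynomials satisfies
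\begin{equation}\label{eq:GUV}
\sum_{y\in\F_q}|\Gamma_y(E)|\ge\big(q-(n-1)(H-1)r\big)|E| .
\end{equation}
If $q$ and $H$ are powers of two, then each $\Gamma_y$ is $\F_2$-linear.

Given integers $1\le\ell<n$ and $1\le\nu\le n$, we take
\begin{equation}\label{eq:parameters}
p=\lceil\log(16n^2)\rceil,\quad H=2^\nu,\quad q=2^{\nu+p},\quad r=\left\lceil\frac{\ell+1}{\nu}\right\rceil,\quad
\bar\ell=r(\nu+p)\le(\ell+1+\nu)\left(1+\frac p\nu\right).
\end{equation}
Thus the values of $\Gamma_y$ have $\bar\ell$ bits. The field and the polynomial $G$ can be constructed deterministically in time $n^{O(1)}$ \cite{Shoup}.

\begin{lemma}\label{lem:RM}
Let $w\ge1$ and $m\le n$, with the parameters in \eqref{eq:parameters}. There is a set $\cT_m\subseteq\{0,1\}^m$ of size at most $q\,\tau(\bar\ell,w)2^m$, and a deterministic algorithm that recovers any word of $\cR_m(w)$ vanishing on $\cT_m$ from any pattern of at most $2^\ell$ errors. Constructing $\cT_m$ and running the algorithm each take time $q2^mn^{O(1)}$. In particular, every nonzero word of $\cR_m(w)$ vanishing on $\cT_m$ has weight greater than $2^{\ell+1}$.
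\end{lemma}
\begin{IEEEproof}
Identify $\F_2^m$ with the polynomials of degree less than $m$ that have binary coefficients. Restrict $\Gamma_y$ to this space and choose a basis for the image. This gives a surjective linear map $\pi_y:\F_2^m\to\F_2^{m_y}$ with $m_y\le\min\{m,\bar\ell\}$. Since $H^r\ge2^{\ell+1}$ and $(n-1)(H-1)r\le n^2H\le q/16$, we get from \eqref{eq:GUV} that
\begin{equation}\label{eq:expand}
\sum_y|\pi_y(E)|\ge\tfrac{15}{16}\,q|E|\qquad\text{whenever }|E|\le2^{\ell+1}.
\end{equation}
Define
\[
\cT_m=\bigcup_{y\in\F_q}\{z:|\pi_y(z)|\ge w\}.
\]
By surjectivity, the set indexed by $y$ has density $\tau(m_y,w)\le\tau(\bar\ell,w)$. This gives the size bound.

Regard each fiber of each $\pi_y$ as a parity check, so that every position lies in $q$ checks. By Lemma~\ref{lem:fold}, a word of $\cR_m(w)$ that vanishes on $\cT_m$ satisfies all these checks. The algorithm runs $\ell+1$ rounds. In each round, it simultaneously flips all the positions that lie in more than $q/2$ violated checks. A round takes time $q2^mn^{O(1)}$.

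Let $E$ be the set of errors at the start of a round, with $0<|E|\le2^\ell$. By \eqref{eq:expand}, at least $2\cdot\frac{15}{16}q|E|-q|E|=\frac78q|E|$ checks contain exactly one error. Hence at most $q|E|/8$ incidences between errors and checks involve a satisfied check. An error that is not flipped accounts for at least $q/2$ of them. So at most $|E|/4$ errors are not flipped.

Next, let $F$ be any set of correct positions that are flipped, with $|F|\le|E|$. Each of them lies in fewer than $q/2$ checks that miss $E$. Applying \eqref{eq:expand} to $E\cup F$ gives
\[
\tfrac{15}{16}q(|E|+|F|)\le q|E|+\tfrac12q|F| ,
\]
and so $|F|\le|E|/7$. In particular, $|F|=|E|$ is impossible, so at most $|E|/7$ correct positions are flipped in all. Each round therefore at least halves the number of errors, and none remain after $\ell+1$ rounds.
\end{IEEEproof}

\subsection{Counting Light Codewords}
Folding also bounds the number of light codewords. We need this bound only for Theorem~\ref{thm:random}.

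\begin{lemma}\label{lem:count}
Fix $a,\sigma>0$. There is a constant $\kappa>0$ such that the following holds for large $n$, with $w=\lceil n/2-a\sqrt n\rceil$ and $k=\lceil\kappa\sqrt n\rceil$. For every $2^w\le\omega\le N2^{-2k}$, the code $\cR_n(w)$ has at most $e^{\sigma\omega/2}$ words of weight at most $\omega$.
\end{lemma}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\section{Main Theorem}
We now give the finite-length statement behind Theorem~\ref{thm:main}. Its first part applies to every sufficiently reliable information set, and its second part to every increasing one.

\begin{theorem}\label{thm:general}
Let $N=2^n$ and $\cA\subseteq\{0,1\}^n$.
\begin{enumerate}
\item Let $w\ge1$, and take $\ell,\nu,q,\bar\ell$ as in \eqref{eq:parameters}. There is a set $\cS$, computable from $n,\ell,\nu,w$ alone in time $qNn^{O(1)}$, with
\begin{equation}\label{eq:size}
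|\cS|\le nq\,\tau(\bar\ell,w)N
\end{equation}
and the following property. Suppose that
\begin{equation}\label{eq:hypothesis}
Z(W)\ge N^{-4}\qquad\text{and}\qquad L(W^{[b]})\ge4n2^w\quad\text{for all }b\in\cA .
\end{equation}
Then every nonzero word of $\cC(\cA)$ that vanishes on $\cS$ has weight greater than $2^{\ell+1}$. Moreover, suppose that each position is sent through $W$ or through a known BMS upgrade of $W$. Then there is a decoder that recovers each word of $\cC(\cA)$ vanishing on $\cS$ with error probability at most $N^{-2^\ell}$. It takes time $qNn^{O(1)}$ in the worst case and $O(N\log N)+qn^{O(1)}$ on average.

\item Suppose that $\cA$ is increasing, let $0\le k\le n$, and put
\begin{equation}\label{eq:Delta}
\Delta_k=2^k\sum_{b\in\cA}\binom{n-|b|}{k}\Big/\binom nk .
\end{equation}
If a code obtained from $\cC(\cA)$ by shortening and puncturing has no nonzero word of weight at most $2^{n-k}$, then its dimension is at most $|\cA|-\Delta_k$.
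\end{enumerate}
\end{theorem}

The proof of the first part has two stages. We first cut the decoding tree at the nodes where the channel has just become reliable, and show that the constituent codes there lie in Reed--Muller codes with the same parameter $w$. We then apply Lemma~\ref{lem:RM} at these nodes.

Call a node $b$ \emph{ready} if its depth is $n-\ell$ or if $Z(W^{[b]})\le N^{-2}$. Call it a \emph{stop} if it is ready and none of its proper prefixes is. Every index in $\{0,1\}^n$ has exactly one stop as a prefix. Hence the words $c^{[b]}$ at the stops have total length $N$, and together they determine $c$.

\begin{lemma}\label{lem:stop}
Assume \eqref{eq:hypothesis}. If $c\in\cC(\cA)$ and $b$ is a stop of depth $j$, then $c^{[b]}\in\cR_{n-j}(w)$.
\end{lemma}
\begin{IEEEproof}
We have $L(W^{[b]})\le4n$. For the root, this is part of \eqref{eq:hypothesis}. Otherwise the parent of $b$ is not ready, so its $L$ is less than $2n$, and \eqref{eq:L} applies. Now suppose that $u(b,b')\ne0$. Then $(b,b')\in\cA$, so
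\[
4n2^w\le L(W^{[b,b']})\le4n2^{|b'|}.
\]
Thus $|b'|\ge w$. Since $u(b,\cdot)$ is the transform of $c^{[b]}$, the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
\emph{Part 1.} With the sets of Lemma~\ref{lem:RM}, define
\[
\cS=\bigcup_{j=0}^{n-\ell}\{0,1\}^j\times\cT_{n-j}.
\]
There are at most $n$ terms, which gives \eqref{eq:size} and the construction time.

Let $c\in\cC(\cA)$ vanish on $\cS$, and let $b$ be a stop of depth $j$. Then $c^{[b]}$ vanishes on $\cT_{n-j}$, and it lies in $\cR_{n-j}(w)$ by Lemma~\ref{lem:stop}. So Lemma~\ref{lem:RM} applies to it. If $c\neq0$, then $c^{[b]}\ne0$ at some stop, and the weight of $c$ exceeds $2^{\ell+1}$. Note also that $c^{[b]}=0$ at every stop of depth $n-\ell$, since this word has length only $2^\ell$.

The decoder follows the SC recursion, but does not descend below a stop. At a stop $b$ of depth $j$, it returns an estimate of $c^{[b]}$ as follows.
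\begin{itemize}
\item If $j=n-\ell$, it returns the zero word.
\item Otherwise, it takes hard decisions on the LLRs. If these form a word of $\cR_{n-j}(w)$ that vanishes on $\cT_{n-j}$, it returns that word. If not, it runs the algorithm of Lemma~\ref{lem:RM} on them and returns the result.
\end{itemize}
The membership test only saves time, since the algorithm leaves a word that passes it unchanged.

Consider the first stop at which the estimate is wrong. Its depth is less than $n-\ell$, its LLRs are the genie-aided ones, and more than $2^\ell$ of its hard decisions are wrong. At a stop of such depth, each synthetic channel is $W^{[b]}$ or an upgrade of it. By \eqref{eq:Pe}, the genie-aided hard decisions there err independently, each with probability at most $N^{-2}$. There are at most $N$ stops, so the error probability is at most
\[
N\binom{N}{2^\ell+1}N^{-2(2^\ell+1)}\le N^{-2^\ell}.
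\]

The SC recursion takes time $O(N\log N)$. So do the membership tests, as each needs one polar transform. The calls to Lemma~\ref{lem:RM} take total time $qNn^{O(1)}$. No call is made unless some genie-aided hard decision is wrong at a stop of depth less than $n-\ell$, and this has probability at most $1/N$. Both time bounds follow.

\emph{Part 2.} For a uniformly random set $J$ of $k$ coordinates, $b$ is zero on $J$ with probability $\binom{n-|b|}{k}/\binom nk$. We may thus fix $J$ so that $\cA_J=\{b\in\cA:b_J=0\}$ satisfies $2^k|\cA_J|\ge\Delta_k$.

For $a\in\{0,1\}^J$, let $\cD_a$ be the span of the indicators of the sets
\[
\{x:x_J=a,\ x_{J^c}\le b_{J^c}\},\qquad b\in\cA_J .
\]
These indicators are linearly independent. Each is a sum of rows $g_{b'}$ with $b'_{J^c}=b_{J^c}$, because the rows of length $2^k$ span all the words on $\{0,1\}^J$. Such indices satisfy $b'\ge b$, so $\cD_a\subseteq\cC(\cA)$. The spaces $\cD_a$ are supported on disjoint subcubes of size $2^{n-k}$. Their sum $\cD$ therefore has dimension at least $\Delta_k$.

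Let $\cC'$ consist of the words of $\cC(\cA)$ that vanish on the shortened positions. If $c\in\cC'\cap\cD$, then the component of $c$ in each $\cD_a$ also lies in $\cC'$, and it has weight at most $2^{n-k}$. By assumption, each component vanishes on the transmitted positions, and hence so does $c$. The dimension of the final code is thus at most
\[
\dim\cC'-\dim(\cC'\cap\cD)=\dim(\cC'+\cD)-\dim\cD\le|\cA|-\Delta_k ,
\]
as claimed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For the first part, let $\alpha>0$ be a small constant with $\beta+2\alpha<1$, and take
\[
\ell=\lceil\beta n\rceil,\qquad w=\lfloor n/2-n^{2/3}\rfloor,\qquad \nu=\lceil p/\alpha\rceil .
\]
Then $q=n^{O(1)}$. For large $n$, we have $\bar\ell\le\lfloor(\beta+2\alpha)n\rfloor$, and \eqref{eq:hypothesis} holds for $\cA_N$ by \eqref{eq:HMTU}. Recall that $\tau(m,w)\le2^{-m(1-h(w/m))}$ for $m/2\le w\le m$. Hence \eqref{eq:size} gives
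\[
|\cS|\le N^{s(\beta+2\alpha)+o(1)} .
\]
Choose $\alpha$ so that $s(\beta+2\alpha)<s(\beta)+\epsilon$. The shortened positions are seen through noiseless channels, which are upgrades of $W$. The claim now follows from part 1 of Theorem~\ref{thm:general}.

For the second part, choose $1/2<\beta_0<\beta$ with $s(\beta_0)>s(\beta)-\epsilon$. Put $k=\lceil(1-\beta_0)n\rceil$ and $v=\lfloor n/2+n^{2/3}\rfloor$. For large $n$, at least $RN/2$ indices in $\cA_N$ have weight at most $v$. Since $\binom{n-v}k/\binom nk=\binom{n-k}v/\binom nv$ and $\binom nv\le N$,
\[
\Delta_k\ge\frac R2\,2^k\binom{n-k}{v}=N^{s(\beta_0)+o(1)}>N^{s(\beta)-\epsilon}.
\]
Removing at most $N^{s(\beta)-\epsilon}$ positions thus lowers the dimension by less than $\Delta_k$. By part 2 of Theorem~\ref{thm:general}, a nonzero word of weight at most $N^{\beta_0}$ remains. The bound on the error probability follows from \eqref{eq:ML}.
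\end{IEEEproof}

\begin{remark}\label{rmk:encoding}
The shortened code can be encoded in time $O(N\log N+|\cS|^2)$, after a one-time Gaussian elimination. Reserve at most $|\cS|$ information indices whose rows, restricted to $\cS$, form a basis for the restriction of $\cC(\cA)$. Place the message on the other information indices and transform. A stored matrix maps the resulting values on $\cS$ to the reserved bits that cancel them. Insert these bits and transform again.
\end{remark}

\begin{remark}
One may also let $\beta$ tend to $1$. Keep $w$ as above, and take $\nu=\lceil n^{1/3}\rceil$ and $\ell=n-\lceil n^{3/4}\rceil$. Then $q=2^{O(n^{1/3})}$ and $\bar\ell\le n-n^{3/4}/2$ for large $n$, so $\tau(\bar\ell,w)\le 2^{-\Omega(\sqrt n)}$. Shortening $o(N)$ positions thus gives error probability at most $2^{-N^{1-o(1)}}$, with decoding time $N^{1+o(1)}$.
\end{remark}

Because $\cS$ does not depend on the channel, it can be superimposed on the periodic patterns used in \cite{ShuvalTal}. This removes the restriction on the codelength.

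\begin{corollary}\label{cor:all}
Fix $1/2<\beta<1$. For \emph{all} large enough $M$, there is a code of length $M$ and rate at least $R$, obtained from a polar transform of length less than $4M$ only by freezing indices to zero and shortening, with the following properties. Its minimum distance is at least $M^\beta$, and it can be decoded in time $M(\log M)^{O(1)}$ with error probability at most $2^{-M^\beta}$.
\end{corollary}
\begin{IEEEproof}
Fix $\beta<\beta_1<1$, $\eta>0$, and an integer $t$ such that $I(W)-\eta-2^{2-t}>R$. Let $N$ be the power of two with $2M\le N<4M$, and let $N'=N/2^t$. Take the set $\cS'$ of Theorem~\ref{thm:main} for length $N'$ and exponent $\beta_1$, with $\epsilon<1-s(\beta_1)$. Put $M'=N'-|\cS'|=(1-o(1))N'$ and $a=\lceil M/M'\rceil$. Then $a\le2^t$ for large $M$.

Let $\mathcal Q$ consist of the first $a$ strings of $\{0,1\}^t$ in lexicographic order. Its complement is increasing, and is the shortening pattern of \cite{WangLiu}. Let $W_b$ be the synthetic channels of the length-$2^t$ transform with $W$ on $\mathcal Q$ and noiseless channels elsewhere. For $b\notin\mathcal Q$, the channel $W_b$ is noiseless by \eqref{eq:node}. The chain rule then gives $\sum_{b\in\mathcal Q}I(W_b)=aI(W)$. For $b\in\mathcal Q$, the row $g_b$ is supported on $\mathcal Q$, so $I(W_b)<1$ by Remark~\ref{rmk:positive}.

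Choose the frozen set as follows. If $b\in\mathcal Q$ and $I(W_b)>\eta$, let $c^{[b]}$ range over the seminal polar code for $W_b$ of length $N'$ and rate $I(W_b)-\eta$. At the other nodes of depth $t$, let $c^{[b]}=0$. Shorten all the positions $(x,z)$ with $x\notin\mathcal Q$ or $z\in\cS'$. Positions of the first kind are already zero, and those of the second kind shorten each $c^{[b]}$ on $\cS'$. The length is now $aM'$. Shorten any $aM'-M<N'$ further positions. The resulting code has length $M$ and dimension at least
\[
aN'(I(W)-\eta)-a|\cS'|-N'\ge M\big(I(W)-\eta-2^{2-t}-o(1)\big)\ge RM .
\]

Decode the words $c^{[b]}$ in SC order, each by the decoder of Theorem~\ref{thm:general}. Each entry of $c^{[b]}$ is seen through $W_b$ or an upgrade of it. Since $t$ is fixed, only finitely many channels $W_b$ arise as $M$ varies, so \eqref{eq:hypothesis} holds for all the constituent codes once $M$ is large. The error probability is at most $2^t2^{-(N')^{\beta_1}}\le2^{-M^\beta}$, and the minimum distance is at least $(N')^{\beta_1}\ge M^\beta$.
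\end{IEEEproof}

\begin{corollary}\label{cor:RM}
The assertions of Theorem~\ref{thm:main} on minimum distance also hold for Reed--Muller codes with rates bounded away from $0$ and $1$. After shortening on $\cS$, such a code corrects every pattern of at most $N^\beta$ errors in time $N(\log N)^{O(1)}$.
\end{corollary}
\begin{IEEEproof}
Such a code is $\cR_n(w')$ with $w'=n/2+O(\sqrt n)$. It is contained in $\cR_n(w)$ for the $w$ used in the proof of Theorem~\ref{thm:main}. Since $\cT_n\subseteq\cS$, Lemma~\ref{lem:RM} applies. The proof of the converse used only that the information set is increasing and has size $\Omega(N)$.
\end{IEEEproof}

\section{Random Shortening}
In this section we prove Theorem~\ref{thm:random}. A random pattern removes all the light codewords, by Lemma~\ref{lem:count}. To handle the heavy ones, we blow up the decoding regions of $\cC_N$ into a list decoder, as in \cite{AhlswedeDueck}, and let the shortened bits select from the list.

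\begin{IEEEproof}[Proof of Theorem~\ref{thm:random}]
\emph{Step 1: the converse.} Let $0\le k\le\sqrt n$, and let $J,J'$ be independent uniformly random sets of $k$ coordinates. Put $\psi(b)=2^k\Pr(b_J=0)$. For uniform $b$, we have $\E\psi=1$ and
\[
\E\psi^2=\E\,2^{|J\cap J'|}=\E\sum_{F\subseteq J}\mathbf 1\{F\subseteq J'\}\le(1+k/n)^k\le e^{k^2/n}.
\]
Therefore,
\[
|\cA_N|-\Delta_k\overset{\text{(a)}}{=}\sum_{b\in\cA_N}(1-\psi(b))
\overset{\text{(b)}}{\le}\frac N2\,\E|1-\psi|
\overset{\text{(c)}}{\le}\frac N2\sqrt{e^{k^2/n}-1}
\overset{\text{(d)}}{\le}\frac{Nk}{\sqrt n}.
\]
The steps are justified as follows.
\begin{itemize}
\item (a) is the definition \eqref{eq:Delta}.
\item (b) holds because $1-\psi$ has mean zero.
\item (c) is the Cauchy--Schwarz inequality.
\item (d) uses $e^x-1\le2x$ for $0\le x\le1$.
\end{itemize}
We may assume $\rho\le1$. For $k=\lceil\rho\sqrt n\rceil-1$, the right-hand side is less than $\rho N$. By part 2 of Theorem~\ref{thm:general}, $d\le2N2^{-\rho\sqrt n}$. By \eqref{eq:ML}, $\log(1/P_{\mathrm{ML}})\le2+2dL(W)$. This proves the converse. It also gives the upper bounds for the random pattern, since with probability tending to $1$ the shortened code has dimension at least $(R-\sigma)N/2$.

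\emph{Step 2: the minimum distance.} By \eqref{eq:L} and \eqref{eq:HMTU}, for large $n$ we have $\cC_N\subseteq\cR_n(w)$ with $w=\lceil n/2-(a_0+1)\sqrt n\rceil$. From now on, take $k=\lceil\kappa\sqrt n\rceil$ from Lemma~\ref{lem:count}, and put $D=N2^{-2k}$. Let $\mathcal G$ be the event that no nonzero codeword of weight at most $D$ vanishes on the random set $\cS$. Then
\[
1-\Pr(\mathcal G)\le\sum_{\omega\ge2^w}e^{\sigma\omega/2}(1-\sigma)^\omega\le\sum_{\omega\ge2^w}e^{-\sigma\omega/2}\longrightarrow0 .
\]

\emph{Step 3: the error probability.} For $c\in\cC_N$, let $B_c\subseteq\cY^N$ be the set of outputs for which $c$ is the unique most likely word of the unshortened code. These sets are disjoint. If $c$ is sent and the output is outside $B_c$, then ML decoding with uniform tie-breaking errs with probability at least $1/2$. The error probability of $\cC_N$ tends to zero, so by symmetry $\Pr(Y\in B_c\mid c)\ge1/2$ for large $N$.

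Define
\[
t=\left\lfloor\frac{\sigma D}{2\ln(N|\cY|)}\right\rfloor,\qquad
\Lambda(y)=\{c\in\cC_N:d_H(y,B_c)\le t\},
\]
where $d_H$ is the Hamming distance. By disjointness, $|\Lambda(y)|\le(N|\cY|)^t\le e^{\sigma D/2}$. For a product measure, the bounded-differences inequality \cite{McDiarmid}, applied to both tails of $d_H(Y,B)$, gives
\[
\Pr(Y\in B)\Pr(d_H(Y,B)\ge t)\le e^{-t^2/N}.
\]
Hence the transmitted word is missing from $\Lambda(Y)$ with probability at most $2e^{-t^2/N}$.

Consider the following decoder for the shortened code. It generates outputs for the positions in $\cS$ by passing zeros through $W$, forms $\Lambda(Y)$, and returns the member that vanishes on $\cS$ if there is exactly one. Applying the output symmetry of $W$ on the support of a codeword $c$ translates the list by $c$. So the error probability is the same for all words of the shortened code, and we may assume that $0$ is sent. Then $Y$ is independent of $\cS$. On $\mathcal G$, a wrong member that vanishes on $\cS$ must have weight greater than $D$. Since ML decoding does at least as well as this decoder,
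\[
\E\big[\mathbf 1_{\mathcal G}P_{\mathrm{ML}}\big]\le2e^{-t^2/N}+e^{\sigma D/2}(1-\sigma)^D\le2^{-N2^{-5k}}
\]
for large $n$. The last inequality uses $t^2/N=\Omega(N2^{-4k}/n^2)$. By Markov's inequality, $P_{\mathrm{ML}}\le2^{-N2^{-6k}}$ with probability tending to $1$.
\end{IEEEproof}

\section{Plain Successive Cancellation}
We first make the setting of Theorem~\ref{thm:SC} precise. Fix $\cS$ and $\cP$, and take any linear space of words vanishing on $\cS$. An index $b$ is an \emph{information index} if, within this space, $u(b)$ is not determined by the earlier entries of $u$. The SC decoder uses the channels of Section~\ref{sec:patterns}. It takes a hard decision at each information index, and computes each other entry from the earlier ones.

The proof rests on the following moment bound. It holds for every pattern, however large $N$ is relative to $M$.

\begin{lemma}\label{lem:moment}
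Let $0<t\le1$ and $\gamma=\log(1+2^t)$. For any pattern with $M$ transmitted positions, the synthetic channels $W_b$, $b\in\{0,1\}^n$, satisfy
\[
\sum_{b:L(W_b)<\infty}L(W_b)^t\le L(W)^tM^\gamma .
\]
\end{lemma}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:SC}]
By Remark~\ref{rmk:positive}, $L(W_b)$ is finite at every information index. Let $L_{\min}$ be the least of these values. Put $m=\log M$ and $t=1/\sqrt m$. By Lemma~\ref{lem:moment} and the inequality $\cosh x\le e^{x^2/2}$,
\[
\left(\frac{L_{\min}}{L(W)}\right)^t\le\frac1R\left(\frac{1+2^t}2\right)^m
\le\frac1R\,M^{t/2}e^{m(t\ln2)^2/8}\le\frac2R\,M^{t/2}.
\]
Thus $L_{\min}\le L(W)\sqrt M(2/R)^{\sqrt m}$. SC decoding succeeds only if the genie-aided decision is correct at every information index. The theorem now follows from the lower bound in \eqref{eq:Pe}.
\end{IEEEproof}

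\section*{Appendix}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:count}]
Let $V_m(\omega)$ be the number of words of weight at most $\omega$ in $\cR_m(w)$.

\emph{Step 1: describing a light word by its folds.} This step adapts the counting method of \cite{KLP,ASW}. We show that for $m\le n$ and $j\ge1$,
\begin{equation}\label{eq:hash}
V_n(\omega)\le2^{jn^2}\,V_m(\omega)^j\,(N+1)^{\xi},\qquad
\xi=N(\omega2^{-m})^j+j\omega^22^{-m}.
\end{equation}
Fix $c\in\cR_n(w)$ of weight at most $\omega$. Draw independent uniformly random linear maps $\pi_1,\ldots,\pi_j:\F_2^n\to\F_2^m$, and put
\[
\hat c(z)=\prod_{i=1}^j\big((\pi_i)_*c\big)(\pi_i(z)).
\]
Two distinct points collide under $\pi_i$ with probability $2^{-m}$. If $c(z)=0$ and $\hat c(z)=1$, then $z$ collides with a point of the support of $c$ under every map. If $c(z)=1$ and $\hat c(z)=0$, then $z$ collides with another point of the support under some map. So the expected number of disagreements between $c$ and $\hat c$ is at most $\xi$, and some choice of maps achieves this bound. The word $c$ is determined by these maps, its $j$ folds, and the set of disagreements. By Lemma~\ref{lem:fold}, each fold is counted by $V_m(\omega)$. This proves \eqref{eq:hash}.

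\emph{Step 2: weights and erasures.} For a linear code $\cC$, let $F(\lambda)$ be the expected dimension of the subcode supported on a random set, which contains each position independently with probability $\lambda$. An inequality from \cite{Samorodnitsky,HSS} states that
\begin{equation}\label{eq:Sam}
\log\sum_{c\in\cC}\theta^{|c|}\le F(\lambda),\qquad\theta=2^\lambda-1 .
\end{equation}
We include a short proof. For $\theta_i\in[0,1]$, let $\Psi=\sum_{c\in\cC}\prod_i\theta_i^{c_i}$, and write $\Psi=\Psi_0+\theta_1\Psi_1$ according to the value of $c_1$. In $\Psi_0-\Psi_1$, substitute $\theta_i^{c_i}=\frac{1+\theta_i}2+(-1)^{c_i}\frac{1-\theta_i}2$ and expand. The result is a nonnegative combination of character sums over $\cC$, so $\Psi_1\le\Psi_0$. By concavity, $1+\theta x\le(1+x)^\lambda$ on $[0,1]$. Hence
\[
\log(\Psi_0+\theta\Psi_1)\le(1-\lambda)\log\Psi_0+\lambda\log(\Psi_0+\Psi_1).
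\]
That is, replacing $\theta_1=\theta$ by a Bernoulli$(\lambda)$ variable does not decrease the expectation of $\log\Psi$. Doing so at every position gives \eqref{eq:Sam}.

\emph{Step 3: erasures in a low-rate Reed--Muller code.} This step follows \cite{Kudekar}. Fix $0<\lambda<1$. We show that there is $0<\delta<1/2$, depending only on $\lambda$, such that for $\cC=\cR_m(w)$ and large $m$,
\begin{equation}\label{eq:erasure}
\tau(m,w)\le(1-\lambda)/4\quad\Longrightarrow\quad F(\lambda)\le2^{(1-2\delta)m}.
\end{equation}
Let $T$ contain each nonzero point of $\F_2^m$ independently with probability $x$. Let $f(x)$ be the probability that some codeword supported on $T\cup\{0\}$ is nonzero at $0$. This is the event that adding $0$ to $T$ raises the dimension of the supported subcode by one. By translation invariance, $F'(x)=2^mf(x)$. Hence $\int_0^1f(x)\,dx=\tau(m,w)$. Since $f$ is nondecreasing, the assumption gives $f((1+\lambda)/2)\le1/2$.

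The event defining $f$ is monotone and invariant under $\mathrm{GL}_m(\F_2)$, which is transitive on the nonzero points. The Friedgut--Kalai theorem \cite{FriedgutKalai} applies to monotone events on $K$ variables that are invariant under a transitive group. It states that for $0<\zeta<1/2$, if $f(x)>\zeta$, then $f(x')>1-\zeta$ whenever $x'\ge x+C\log(1/(2\zeta))/\log K$. Here $C$ is an absolute constant. Take $K=2^m-1$, $x=\lambda$, $x'=(1+\lambda)/2$, and $\zeta=2^{-2\delta m}$, with $\delta$ small enough that the condition on $x'$ holds. We conclude that $f(\lambda)\le2^{-2\delta m}$. Since $F(\lambda)\le2^mf(\lambda)$, this proves \eqref{eq:erasure}.

\emph{Step 4: the choice of parameters.} Choose $\lambda<1$ so close to $1$ that $\theta^{-3}\le e^{\sigma/4}$, and take $\delta$ from Step 3. Then choose $\kappa>2a$ with $e^{-2(\kappa/2-a)^2}\le(1-\lambda)/4$. By Hoeffding's inequality, $\tau(n-k,w)\le(1-\lambda)/4$. We consider two ranges of $\omega$. In both, the $o(\omega)$ terms are uniform in $\omega$.

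If $N^{1-\delta}\le\omega\le N2^{-2k}$, take $m=n-k$ and $j=3$. Then $\xi\le4\omega2^{-k}$. By \eqref{eq:Sam} and \eqref{eq:erasure}, $V_m(\omega)\le\theta^{-\omega}2^{N^{1-2\delta}}$. So \eqref{eq:hash} gives
\[
V_n(\omega)\le\theta^{-3\omega}2^{o(\omega)}\le e^{\sigma\omega/2}.
\]

If $2^w\le\omega<N^{1-\delta}$, take $m=\lceil\log\omega+4\log n\rceil$ and $j=n$. Then $\xi\le1+\omega/n^3$. For large $n$, we have $m\le(1-\delta/2)n$, so Hoeffding's inequality gives $\tau(m,w)\le2^{-\Omega(n)}$. Bounding $V_m(\omega)$ by the size of the whole code,
\[
\log V_m(\omega)\le2^m\tau(m,w)\le2n^4\omega\,2^{-\Omega(n)} .
\]
Since $n^3=o(2^w)$, \eqref{eq:hash} gives $\log V_n(\omega)=o(\omega)$, which completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:moment}]
Put $\phi(A)=L(A)^t$ if $L(A)$ is finite, and $\phi(A)=0$ otherwise. We first show that
\begin{equation}\label{eq:pair}
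\phi(A\boxast B)+\phi(A\circledast B)\le\phi(A)+\phi(B)+(2^t-1)\min\{\phi(A),\phi(B)\}.
\end{equation}
By \eqref{eq:Z}, $L(A\boxast B)\le\min\{L(A),L(B)\}$ and $L(A\circledast B)=L(A)+L(B)$. If exactly one of $L(A),L(B)$ is infinite, then \eqref{eq:pair} is immediate. If both are infinite, then both new channels have $Z=0$ by \eqref{eq:Z}, and the left-hand side is zero. Otherwise, denote the two values by $x\ge y$. The left-hand side is at most $y^t+(x+y)^t$. Since $(x+y)^t-x^t$ is nonincreasing in $x$, it is at most $(2^t-1)y^t$. This proves \eqref{eq:pair}.

We now bound $\Phi=\sum_b\phi(W_b)$ by induction on $n$. For $n=0$, a transmitted position has $\Phi=L(W)^t$, and a shortened or punctured position has $\Phi=0$.

For $n>0$, split the positions according to their last coordinate. The first $n-1$ stages of the transform act on the two halves separately, and the last stage combines their synthetic channels in pairs. Label the halves so that their numbers of transmitted positions satisfy $M_0\ge M_1$, and let $\Phi_0,\Phi_1$ be the corresponding sums. Summing \eqref{eq:pair} and using the induction hypothesis,
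\[
\Phi\le\Phi_0+2^t\Phi_1\le L(W)^t\big(M_0^\gamma+2^tM_1^\gamma\big).
\]
Since $\gamma\ge1$, the function $(x+M_1)^\gamma-x^\gamma$ is nondecreasing in $x$. At $x=M_1$ it equals $(2^\gamma-1)M_1^\gamma=2^tM_1^\gamma$. Hence $M_0^\gamma+2^tM_1^\gamma\le(M_0+M_1)^\gamma$, as required.
\end{IEEEproof}

\end{document}
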